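\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\eps{\epsilon}
\newcommand\R{{\bf R}}
\newcommand\E{{\bf E}}
\newcommand\Ent{{\sf H}}
\newcommand\one{{\bf 1}}
\newcommand\cA{{\cal A}}
\newcommand\cT{{\cal T}}
\newcommand\av{\mathop{\rm av}\nolimits}
\newcommand\KL{\mathop{\rm KL}\nolimits}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\st[1]{$\langle #1\rangle$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\title{A Bicriteria Approximation Scheme for Factorization
into Disjoint Rank-One Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The rank-one downdate heuristic of Biggs, Ghodsi and Vavasis computes a
nonnegative matrix factorization by greedily extracting submatrices that
are nearly rank one. We show that a variant of greedy downdating has a
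near-optimal error guarantee on every input. Given $A$, $k$, $\eps$ and
$\delta$, a deterministic algorithm approximates $A$ by
$2^{{\rm poly}(\log(k/\delta),1/\eps)}$ disjoint rank-one submatrices,
which are nonnegative if $A$ is. Its squared Frobenius error is at most
$1+\eps$ times that of the best $k$ disjoint rank-one submatrices, plus
$\delta\|A\|_F^2$. These submatrices may share both rows and columns.
The number of real arithmetic operations is polynomial in the dimensions
of $A$. For comparison, the bounds on the number of pieces that follow
from the SVD or from weak regularity are exponential in $k$. We obtain a
similar guarantee for learning a communication protocol from a corrupted
table, with error measured under the uniform distribution. We also prove
the conjecture of Biggs et al.\ that their objective function is NP-hard
to maximize when its penalty parameter is fixed.
\end{abstract}

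\section{Factorization into Rank-One Submatrices}

Nonnegative matrix factorization (NMF) approximates a data matrix
$A\in\R^{m\times n}$ by $WH^T$, where $W$ and $H$ are nonnegative and
have $k$ columns. Its appeal, since the work of Lee and Seung \cite{LS},
is that the $k$ rank-one terms can be read as parts of the data. The
problem is NP-hard \cite{Vav}, and the general algorithms with proven
guarantees \cite{AGKM,Moitra} take time exponential in $k$.

Biggs, Ghodsi and Vavasis \cite{BGV} proposed to look for the parts
directly. Their rank-one downdate (R1D) algorithm finds a large submatrix
that is close to rank one, records it, erases it and repeats. They showed
that the exact maximizer of their objective function identifies one part
in two probabilistic models, one for text and one for images. They asked
for more general models, and for a guarantee that applies to an efficient
procedure rather than to the exact maximizer.

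We study the underlying approximation problem with no model for the data.
How well can an efficient algorithm compete with the best approximation
of $A$ by $k$ rank-one submatrices that have no entry in common? If the
submatrices must use disjoint sets of columns, this is a clustering
problem. In general it is not. A document may draw on many topics and a
term may belong to many topics, so that the rows and the columns each have
exponentially many possible membership patterns.

Our main result is that the optimal squared error can be matched in
polynomial time, up to a factor $1+\eps$ and an additive term
$\delta\|A\|_F^2$, by $2^{{\rm poly}(\log(k/\delta),1/\eps)}$ disjoint
rank-one submatrices. The optimal error need not be small, so the result
applies even when most of $A$ is adversarial noise. The algorithm also
competes with every NMF in which at most $w$ terms contribute to any one
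entry, at the price of a factor ${\rm poly}(w)$ in the exponent. These
are bicriteria results. They have content when $m$ and $n$ exceed the
stated number of pieces, and the constants are far too large for practice.

The algorithm is given in Section~\ref{sec:algo}. It is compared with the
SVD in Section~\ref{sec:svd} and with earlier work in
Section~\ref{sec:related}. Section~\ref{sec:main} contains the main
theorem, and Section~\ref{sec:bitmap} treats matrices of zeros and ones.
In Section~\ref{sec:hard} we prove that the original R1D objective is
NP-hard to maximize for every fixed rational penalty $\gamma>1$.

\section{The Algorithm and Its Two Objective Functions}
\label{sec:algo}

A {\em rectangle} is a set $M\times N$, where $M$ is any set of rows and
$N$ is any set of columns. A {\em tiling} is a partition of the entries
into rectangles, called {\em tiles}, and a {\em $k$-tiling} has at most
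$k$ tiles. A tiling has {\em depth} at most $c$ if it can be produced
from the one-tile tiling in $c$ steps, each of which cuts every tile into
at most two by dividing its rows or its columns. It then has at most
$2^c$ tiles. Dividing the rows of a tile into $h$ classes takes
$\lceil\log_2h\rceil$ steps. Running times count arithmetic operations,
comparisons, square roots and logarithms of real numbers.

We work with positive probability weights $\mu$ on the rows and $\nu$ on
the columns. For matrices $F$ and $G$, put
$$\ip FG=\sum_{x,y}\mu(x)\nu(y)F(x,y)G(x,y),\qquad \|F\|^2=\ip FF.$$
Likewise $\|F\|_1$ is the weighted mean of $|F(x,y)|$, and $\|F\|_\infty$
is its maximum. The {\em weight} of $R=M\times N$ is $|R|=\mu(M)\nu(N)$,
its indicator matrix is $\one_R$, and $\av_RF=\ip F{\one_R}/|R|$.
Cardinality is denoted by $\#$. For a tiling $\Pi$, the matrix $F_\Pi$
equals $\av_CF$ on each tile $C$. It is the orthogonal projection of $F$
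onto the matrices that are constant on the tiles.

To factor $A\ne0$, set aside its zero rows and columns, scale it so that
$\|A\|_F=1$, and define
\begin{equation}
\mu(x)=\sum_yA(x,y)^2,\quad \nu(y)=\sum_xA(x,y)^2,\quad
F(x,y)=\frac{A(x,y)}{\sqrt{\mu(x)\nu(y)}}.
\label{eq:scale}
\end{equation}
Then $\|F\|=1$. We compute a tiling $\Pi$ from $F$ and return
\begin{equation}
B(x,y)=\sqrt{\mu(x)\nu(y)}\,F_\Pi(x,y).
\label{eq:output}
\end{equation}
This matrix has rank at most one on each tile, it is nonnegative if $A$
is, and $\|A-B\|_F=\|F-F_\Pi\|$.

The routine that computes $\Pi$ takes an integer $k\ge2$ and
$\eps,\delta\in(0,1/2]$. Let $\cA$ be the set of integer powers of two in
the interval $(\delta/16,4k)$, which we call {\em scales}. The other
parameters are
\begin{equation}
\theta=\frac{\eps}{400},\quad \beta=\theta^2,\quad
\zeta=\frac{\theta^4}{32},\quad \alpha=\frac{\theta\delta}{768k^3},\quad
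L=\log_2\frac{k}{\eps\delta}.
\label{eq:params}
\end{equation}

\begin{tabbing}
++\=+++\=++\=++\=++\=\kill
\> function $\Pi={\tt Tile}(F,k,\eps,\delta)$\\
\>\st1\> Let $\Pi$ be the one-tile tiling.\\
\>\st2\> for each of $\lceil\log_2(2/\delta)\rceil$ {\em phases}\\
\>\st3\>\> for each of $\lceil\#\cA/\theta^2\rceil$ {\em rounds}\\
\>\st4\>\>\> for each tile $C$ present at the start of the round\\
\>\st5\>\>\>\> $(R_j,a_j)_{j=1}^K={\tt Downdate}(F-\av_CF\mbox{ on }C)$.\\
\>\st6\>\>\>\> If $K>0$, replace $C$ by the tiles of
${\tt Regularize}((R_j,a_j)_{j=1}^K)$.
\end{tabbing}
The subroutines regard $C$ as the whole matrix, with $\mu$ and $\nu$
renormalized on its rows and columns. The first is a greedy downdating
loop that passes from large scales to small ones.

\begin{tabbing}
++\=+++\=++\=++\=++\=\kill
\> function $(R_j,a_j)_{j=1}^K={\tt Downdate}(Z)$\\
\>\st1\> for $a\in\cA$, in decreasing order\\
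\>\st2\>\> Repeat\\
\>\st3\>\>\> Clip every entry of $Z$ to the interval
$[-a/\theta,a/\theta]$.\\
\>\st4\>\>\> Call ${\tt FindRectangle}(\sigma\theta Z/a)$ for
$\sigma=1$ and $\sigma=-1$.\\
\>\st5\>\>\> If a call succeeds, take one such $\sigma$ and its
rectangle $R$,\\
\>\>\>\>\> set $Z=Z-\sigma\theta a\one_R$, and append $(R,a)$ to the list.\\
\>\st6\>\> until both calls fail.
\end{tabbing}

The objective function of {\tt FindRectangle} is
$\ip{Z-\beta}{\one_{M\times N}}$, where $\beta$ is subtracted from every
entry. As in R1D, we choose rows and then columns by thresholding. R1D
starts from a single column, whereas we try each member of a list of
{\em seeds}. A seed is a short sequence of columns, and the list is
constructed in Lemma~\ref{lem:find}.

\begin{tabbing}
++\=+++\=++\=++\=++\=\kill
\> function $R={\tt FindRectangle}(Z)$\\
\>\st1\> for each seed $(y_1,\ldots,y_s)$\\
\>\st2\>\> $M=\{x:\sum_{i=1}^sZ(x,y_i)\ge2\beta s\}$.\\
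\>\st3\>\> $N=\{y:\sum_{x\in M}\mu(x)(Z(x,y)-\beta)>0\}$.\\
\>\st4\>\> If $\ip{Z-\beta}{\one_{M\times N}}\ge\alpha\beta/2$,
return $M\times N$.\\
\>\st5\> Report failure.
\end{tabbing}

The rectangles $R_1,\ldots,R_K$ may overlap heavily, and the last
subroutine derives a tiling from them. Draw an index $J$ with
probabilities $\pi_j$ proportional to $a_j^2|R_j|$. Then draw an entry
$(X,Y)$ from $\mu\times\nu$ conditioned on $R_J$. The second objective
function assigns to a tiling $\Sigma$ the value
\begin{equation}
\Phi(\Sigma)=\E\,\ln\frac{|R_J\cap\Sigma(X,Y)|}{|\Sigma(X,Y)|},
\label{eq:phi}
\end{equation}
where $\Sigma(X,Y)$ is the tile containing $(X,Y)$. It measures how much
of its tile a typical piece of a listed rectangle fills.

\begin{tabbing}
++\=+++\=++\=++\=++\=\kill
\> function $\Sigma={\tt Regularize}((R_j,a_j)_{j=1}^K)$\\
\>\st1\> Let $\Sigma$ be the one-tile tiling.\\
\>\st2\> Repeat\\
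\>\st3\>\> Form $\Sigma_1$ by dividing the rows of every tile of $\Sigma$.\\
\>\st4\>\> Form $\Sigma_2$ by dividing the columns of every tile of
$\Sigma$.\\
\>\st5\>\> If $\Phi(\Sigma_i)>\Phi(\Sigma)+\zeta$ for some $i$,
set $\Sigma=\Sigma_i$.\\
\>\st6\> until $\Sigma$ is unchanged.
\end{tabbing}
The rule for dividing a tile is given in Lemma~\ref{lem:split} and the
paragraph that follows its proof.

\section{Relationship to the SVD and to Weak Regularity}
\label{sec:svd}

The rank-$k$ truncated SVD has error no larger than that of any $k$
rank-one submatrices, but its terms overlap and have both signs. One can
obtain a tiling from it by grouping the rows, and the columns, according
to their rounded coordinates in the $k$ singular vectors. The resulting
bound on the number of tiles is $(k/\delta)^{O(k)}$.

The weak regularity algorithm of Frieze and Kannan \cite{FK} is closer to
ours. It greedily subtracts $K$ constant rectangles and then cuts the
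matrix along all of them, which may create $4^K$ tiles. To compete with
a $k$-tiling one takes $K$ polynomial in $k$, so this bound is also
exponential.

The difficulty is that a sum of $K$ overlapping rectangles need not
resemble any small tiling. For example, if rows and columns are subsets
of $\{1,\ldots,K\}$, then $\#(x\cap y)$ is such a sum. Deciding whether it
vanishes takes depth $\Omega(\sqrt K)$, even with small constant error
under suitable product weights \cite{BFS}.

We therefore do not try to reproduce the greedy sum. {\tt Regularize}
ensures only that averaging the sum over the new tiles makes little
difference to any $k$-tiling. As a consequence, a round may fail to
reduce the error $\|F-F_\Pi\|$. The analysis measures progress on the
unknown optimal solution instead. While the residual correlates with that
solution, each round captures more of it.

\section{Related Work}
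\label{sec:related}

Moitra \cite{Moitra} solves exact NMF in time $(mn)^{O(k^2)}$. Given a
matrix that has an NMF with relative error $\eta$, Arora et
al.~\cite{AGKM} attain relative error $O(\eta^{1/2}k^{1/4})$ in time
exponential in $k$. Velingker et al.~\cite{VVWZ} give a
$(1+\eps)$-approximation for binary factorization, also in time
exponential in $k$. These algorithms keep the inner dimension equal to
$k$, which ours does not. Charikar and Hu \cite{CH} give polynomial-time
constant-factor approximations for orthogonal NMF, where the parts use
disjoint sets of columns. Doan and Vavasis \cite{DV} use convex
programming to recover one nearly rank-one submatrix, under conditions on
the rest of the matrix.

Recursive splitting of rows and columns to reduce squared error goes back
to Hartigan \cite{Hartigan}. A tiling of depth $c$ is the same thing as a
$c$-bit communication protocol. Finding the shortest exact protocol is
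NP-hard \cite{GHM,HIL}. Bedaywi et al.~\cite{BEHR} use a regularity-based
coarsening to compete with short protocols in general communication
games. Abboud et al.~\cite{AFKLM} compute regularity decompositions with
quasi-polynomially many pieces, for a different notion of regularity that
is suited to matrix multiplication.

Several of our tools are borrowed. The energy argument for {\tt Downdate}
is that of \cite{FK}, and the weights \eqref{eq:scale} are the
length-squared weights of \cite{FKV}. Enumerating short samples is the
method of \cite{AKK,LMM}. Lemma~\ref{lem:split} combines the entropy
argument of correlation rounding \cite{RT} with the assignment step of
Bregman clustering \cite{BMDG}. The passage from rectangles with few
overlaps to a tiling follows \cite{Yan,KNSW}.

The new ingredients are the regularization of a list of rectangles in
polylogarithmic depth (Lemma~\ref{lem:reg}) and the progress argument
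that converts it into an error bound (Lemma~\ref{lem:phase}). We know of
no earlier efficient algorithm that competes on arbitrary inputs with $k$
disjoint rank-one submatrices using a number of disjoint pieces that is
quasi-polynomial in $k$.

\section{Behavior of the algorithm on an arbitrary matrix}
\label{sec:main}

The main theorem allows the competing matrix to have any rank up to $w$
on its tiles. The case $w=1$ is the one of most interest.

\begin{theorem}
\label{thm:main}
Let $A\in\R^{m\times n}$, integers $k\ge2$ and $w\ge1$, and
$\eps,\delta\in(0,1/2]$ be given. A deterministic algorithm computes, in
$(mn)^{O(1)}$ operations, a tiling with at most
$$\exp\left(O\left(\eps^{-10}w^5\log^5\frac{kw}{\eps\delta}\right)\right)$$
tiles and a matrix $B$ of rank at most one on each tile, such that
\begin{equation}
\|A-B\|_F^2\le(1+\eps)\|A-A^*\|_F^2+\delta\|A\|_F^2
\label{eq:main}
\end{equation}
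for every matrix $A^*$ that has rank at most $w$ on each tile of some
$k$-tiling. If $A$ is nonnegative, then so is $B$. All implied constants
are absolute.
\end{theorem}

Say that a factorization $WH^T$ has {\em overlap} at most $w$ if, for
each $(x,y)$, at most $w$ of the products $W(x,i)H(y,i)$ are nonzero.
Overlap one means that the terms are disjoint rank-one submatrices. They
need not cover the matrix.

\begin{corollary}
\label{cor:nmf}
For the same inputs and in $(mn)^{O(1)}$ operations, one can compute a
sum $B$ of $2^{{\rm poly}(w,\log(k/\delta),1/\eps)}$ disjoint rank-one
submatrices, nonnegative if $A$ is, such that \eqref{eq:main} holds for
every $A^*=WH^T$ with inner dimension $k$ and overlap at most $w$.
\end{corollary}

Both statements follow from a theorem about piecewise constant matrices.

\begin{theorem}
\label{thm:step}
Let $\mu,\nu$ be any positive probability weights, let $\|F\|\le1$, and
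let $L$ be as in \eqref{eq:params}. Then ${\tt Tile}(F,k,\eps,\delta)$
takes $2^{O(L^5/\eps^{10})}(mn)^{O(1)}$ operations and returns a tiling
$\Pi$ of depth $O(L^5/\eps^{10})$ such that
$$\|F-F_\Pi\|^2\le(1+\eps)\|F-G\|^2+\delta$$
for every $G$ that is constant on the tiles of a $k$-tiling and satisfies
$\|G\|_\infty\le k$.
\end{theorem}

The proofs proceed in the following steps.
\begin{itemize}
\item Lemma~\ref{lem:find} shows that {\tt FindRectangle} succeeds
whenever some large rectangle has a large mean.
\item Lemma~\ref{lem:down} records what {\tt Downdate} has achieved at
the end of each scale.
\item Lemma~\ref{lem:split} constructs one division of the rows that
detects anything that a division into $k$ classes could detect.
\item Lemma~\ref{lem:product} reduces tests by tilings to tests on rows
alone and on columns alone. Lemma~\ref{lem:reg} deduces the guarantee for
{\tt Regularize}.
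\item Lemma~\ref{lem:phase} shows that at some time in every phase the
residual has little correlation with $G$. The theorems then follow.
\end{itemize}

\begin{lemma}
\label{lem:find}
One can construct a list of $n^22^{O(L^2/\eps^4)}$ seeds for which the
following holds whenever $\|Z\|_\infty\le1$. Any rectangle $R$ returned
by ${\tt FindRectangle}(Z)$ has $|R|\ge\alpha\beta/2$ and
$\av_RZ\ge\beta$. If the call fails, then $\av_RZ<4\beta$ for every
rectangle with $|R|\ge\alpha$.
\end{lemma}

\begin{proof}
The first assertion follows from the test in statement \st4. To construct
the seeds, put
$$h=\lceil(8/(\alpha\beta))^4\rceil,\qquad
s=\lceil8\beta^{-2}\ln(16/(\alpha\beta))\rceil,$$
and take a prime $P\in[nh,2nh]$. Choose a map $\psi$ from the integers
modulo $P$ to the columns such that the fraction sent to each $y$ is
within $1/P$ of $\nu(y)$. Each pair $b,c$ of residues defines a {\em pool}
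$(\psi(b+ci))_{i=1}^h$. The seeds are the sequences of $s$ members of a
single pool, with repetition allowed. There are at most $P^2h^s$ of them.

The members of a random pool are pairwise independent. Hence, for any
function from the columns to $[-1,1]$, the expected absolute difference
between its pool mean and its $\nu$-mean is at most
$h^{-1/2}+n/P\le(\alpha\beta)^2/32$.

Suppose that $R=S\times T$ has $|R|\ge\alpha$ and $\av_RZ\ge4\beta$. Let
$z(x)$ be the $\nu$-weighted mean of row $x$ over $T$. Choose a random
pool, and form a seed by $s$ independent uniform draws from its members
that lie in $T$. If there are none, use any seed. Let $\hat z(x)$ be the
mean of row $x$ over the seed.

Fix $x$, and let $d_1,d_2$ be the absolute errors of the pool means of
$\one_T$ and $Z(x,\cdot)\one_T$. By Markov's inequality,
$d_1+d_2\le\alpha\beta/2$ except with probability $\alpha\beta/8$. In that
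case the pool meets $T$, and the mean of row $x$ over its members in $T$
is within $(d_1+d_2)/\nu(T)\le\beta/2$ of $z(x)$. By Hoeffding's
inequality, $\hat z(x)$ is within a further $\beta/2$ except with
probability $2e^{-s\beta^2/8}\le\alpha\beta/8$. Averaging over $x$, we
obtain a seed for which $|\hat z(x)-z(x)|\le\beta$ outside a set of rows
of weight at most $\alpha\beta/4$.

Let $M=\{x:\hat z(x)\ge2\beta\}$ for this seed. The inequality
$$\one_M(x)(z(x)-\beta)\ge\max(z(x)-3\beta,0)$$
holds for the accurately estimated rows and fails by at most $2$ for the
others. Therefore
$$\ip{Z-\beta}{\one_{M\times T}}\ge\ip{Z-3\beta}{\one_R}-\alpha\beta/2
\ge\alpha\beta/2.$$
Statement \st3 chooses the best column set for $M$, so the call succeeds.
\end{proof}

Consider now one round of {\tt Tile}, starting from a tiling $\Pi$, and
put $Z=F-F_\Pi$. We assemble the calls of {\tt Downdate} on the different
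tiles into full-size matrices, and we use the original weights. At the
end of scale $a$, let $Z_a$ be the current residual, $D_a$ the total
subtracted so far in statement \st5, and $E_a$ the total removed so far
by clipping. With $j$ ranging over the lists of all tiles and $\sigma_j$
denoting the sign used for $R_j$,
\begin{equation}
Z=Z_a+D_a+E_a,\qquad D_a=\sum_{j:\,a_j\ge a}\sigma_j\theta a_j\one_{R_j}.
\label{eq:decomp}
\end{equation}

\begin{lemma}
\label{lem:down}
Each call of {\tt Downdate} returns $2^{O(L)}$ rectangles. For each scale
$a$ we have $\|Z_a\|\le\|Z\|$ and $\|Z_a\|_\infty\le a/\theta$. If $R$ is
a rectangle inside a tile $C$ of $\Pi$ and $|R|\ge\alpha|C|$, then
$|\av_RZ_a|\le4\theta a$. Finally,
\begin{equation}
\sum_ja_j^2|R_j|\le\|Z\|^2/\theta^2,\qquad
\sum_{a\in\cA}a\|E_a\|_1\le\theta\|Z\|^2.
\label{eq:energy}
\end{equation}
\end{lemma}

\begin{proof}
When $R_j$ is selected, $\sigma_j$ times the mean of the residual on
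$R_j$ is at least $\theta a_j$. The subtraction therefore lowers the
squared norm of the residual by at least $\theta^2a_j^2|R_j|$. Clipping an
entry by an amount $c$ at scale $a$ lowers its square by at least
$2ac/\theta$. Let $c_a$ be the total weighted absolute amount clipped
during scale $a$. Then
$$\sum_j\theta^2a_j^2|R_j|+\sum_a2ac_a/\theta\le\|Z\|^2.$$
This proves \eqref{eq:energy}, because $\|E_a\|_1\le\sum_{a'\ge a}c_{a'}$
and the scales up to $a'$ sum to at most $2a'$. It also shows that the
norm of the residual never increases.

In the normalized weights of one tile, the squared norm after the first
clipping is at most $(4k/\theta)^2$. Each subtraction removes at least
$\theta^2(\delta/16)^2\alpha\beta/2$ of it, which bounds the length of the
list. The remaining claims follow from Lemma~\ref{lem:find}, since each
scale ends with a clipping followed by two failed calls.
\end{proof}

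For a probability distribution $p$ and a map $\phi$ on its domain, let
$p^\phi$ be the distribution of the value of $\phi$. For distributions,
$\|p-q\|_1$ is the ordinary unweighted $\ell_1$ distance. Entropy $\Ent$,
mutual information $I$ and relative entropy $\KL$ use natural logarithms.
We use Pinsker's inequality, $\|p-q\|_1^2\le2\KL(p\,\|\,q)$.

\begin{lemma}
\label{lem:split}
Let $p,p_1,\ldots,p_K$ be distributions on a set of at most $m$ rows, with
$p$ positive, and let $\lambda$ be a distribution on $\{1,\ldots,K\}$. Put
$$\Delta(\phi)=\sum_j\lambda_j\KL(p_j^\phi\,\|\,p^\phi).$$
For any integer $t\ge1$, one can compute in $K^t(mt)^{O(1)}$ operations a
map $\phi$ with at most $2K^{t-1}$ values such that every map $h$ with at
most $k$ values satisfies
$$\sum_j\lambda_j\|p_j^h-p^h\|_1\le2\sqrt{\Delta(\phi)+(\ln k)/t}.$$
\end{lemma}

\begin{proof}
Draw $J$ from $\lambda$ and $X$ from $p_J$, so that $X$ has distribution
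$\bar p=\sum_j\lambda_jp_j$. Given $X$, let $J_1,\ldots,J_{t-1}$ be further
independent draws from the conditional distribution of $J$. Put $J_t=J$
and $V=(J_1,\ldots,J_{t-1})$. The $J_i$ are exchangeable, so
$\Ent(J_i\mid J_1,\ldots,J_{i-1})$ is nonincreasing in $i$. Hence
\begin{equation}
t\,\Ent(J\mid V)\le\Ent(J_1,\ldots,J_t)\le\ln k+t\,\Ent(J\mid h(X)).
\label{eq:entropy}
\end{equation}
For values $x$ and $v$ of positive probability, define
$$\ell(x,v)=\sum_j\Pr[J=j\mid X=x]\,\ln\frac1{\Pr[J=j\mid V=v]}
\in[0,\infty].$$
Let $\phi_0(x)$ be a value $v$ minimizing $\ell(x,v)$, chosen arbitrarily
if $\bar p(x)=0$. Entropy is at most cross-entropy, and $J$ and $V$ are
independent given $X$. Therefore
$$\Ent(J\mid\phi_0(X))\le\E\,\ell(X,\phi_0(X))\le\E\,\ell(X,V)
=\Ent(J\mid V).$$

Let $\phi(x)$ consist of $\phi_0(x)$ and one bit that tells whether
$\bar p(x)>p(x)$. By \eqref{eq:entropy},
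$I(J;h(X))\le I(J;\phi(X))+(\ln k)/t$. Because of the extra bit,
$\|\bar p-p\|_1=\|\bar p^\phi-p^\phi\|_1$. The inequalities of Pinsker and
Jensen now give
\begin{eqnarray*}
\sum_j\lambda_j\|p_j^h-p^h\|_1
&\le&\sum_j\lambda_j\|p_j^h-\bar p^h\|_1+\|\bar p-p\|_1\\
&\le&\sqrt{2I(J;h(X))}+\sqrt{2\KL(\bar p^\phi\,\|\,p^\phi)}\\
&\le&2\sqrt{I(J;\phi(X))+\KL(\bar p^\phi\,\|\,p^\phi)+(\ln k)/t}.
\end{eqnarray*}
The first two terms under the last root add up to $\Delta(\phi)$.
\end{proof}

We can now complete the definition of {\tt Regularize}. Let $(J,X,Y)$ be
as in \eqref{eq:phi}, and let $Q=S\times T$ be a tile of $\Sigma$. If
$(X,Y)$ never lies in $Q$, the tile is not divided. Otherwise let
$\lambda$ be the distribution of $J$ given $(X,Y)\in Q$, omitting indices
of probability zero. Write $R_j=M_j\times N_j$. Let $p$ and $p_j$ be $\mu$
conditioned on $S$ and on $S\cap M_j$, and let $q$ and $q_j$ be $\nu$
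conditioned on $T$ and on $T\cap N_j$. Statement \st3 divides $S$ by the
map of Lemma~\ref{lem:split}, with $t=\lceil(\ln k)/\zeta\rceil$.
Statement \st4 divides $T$ in the same way, using $q$ and the $q_j$.

\begin{lemma}
\label{lem:product}
Let $\{S_i\times T_i\}$ be a tiling, and let $h(x,y)$ be the index of the
tile containing $(x,y)$. For distributions $p,p'$ on the rows and $q,q'$
on the columns,
\begin{eqnarray*}
\lefteqn{\sum_i|p'(S_i)q'(T_i)-p(S_i)q(T_i)|}\\
&\le&\sum_yq(y)\,\|(p')^{h(\cdot,y)}-p^{h(\cdot,y)}\|_1
+\sum_xp(x)\,\|(q')^{h(x,\cdot)}-q^{h(x,\cdot)}\|_1.
\end{eqnarray*}
\end{lemma}

\begin{proof}
Write $u_+=\max(u,0)$. Both families of products sum to one, so the left
side equals $2\sum_i(p(S_i)q(T_i)-p'(S_i)q'(T_i))_+$. For nonnegative
numbers we have $(uv-u'v')_+\le v(u-u')_++u(v-v')_+$. The left side is
therefore at most
$$2\sum_iq(T_i)(p(S_i)-p'(S_i))_++2\sum_ip(S_i)(q(T_i)-q'(T_i))_+.$$
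For each column $y$, the sets $S_i$ with $y\in T_i$ partition the rows.
Expanding $q(T_i)$ as a sum over $y$ thus turns the first term into the
first term of the claimed bound. The second is symmetric.
\end{proof}

\begin{lemma}
\label{lem:reg}
Given a list produced by {\tt Downdate}, {\tt Regularize} returns a tiling
$\Sigma$ of depth $O(L^3/\eps^8)$ with the following property. If
$f_1,\ldots,f_K$ are all constant on the tiles of one $k$-tiling and
$\|f_j\|_\infty\le1$, then
$$\sum_j\pi_j\,\bigl|\av_{R_j}(f_j-(f_j)_\Sigma)\bigr|\le\theta^2.$$
\end{lemma}

\begin{proof}
Let $\omega_Q=\Pr[(X,Y)\in Q]$. Let $\Delta_1(Q)$ and $\Delta_2(Q)$ be the
values of $\Delta(\phi)$ for the row division and the column division of
$Q$. Passing from $Q=S\times T$ to $S'\times T$, where $S'\subset S$,
multiplies the fraction of the tile occupied by $R_j$ by $p_j(S')/p(S')$.
The same holds for columns, and so
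$$\Phi(\Sigma_i)-\Phi(\Sigma)=\sum_Q\omega_Q\Delta_i(Q),\qquad i=1,2.$$
Initially $\Phi\ge\ln(\alpha\beta/2)$, and always $\Phi\le0$. Hence
$\Sigma$ is replaced $O(L/\zeta)$ times. Each replacement adds
$O(t\log(2K))=O(L^2/\zeta)$ to the depth. This proves the depth bound.

At termination, $\sum_Q\omega_Q\Delta_i(Q)\le\zeta$ for $i=1,2$. In a tile
$Q$, apply Lemma~\ref{lem:product} to the restriction of the $k$-tiling,
with $p'=p_j$ and $q'=q_j$. The maps $h(\cdot,y)$ and $h(x,\cdot)$ take at
most $k$ values. Neither these maps nor the weights $q(y)$ and $p(x)$
depend on $j$. Averaging over $j$ and using Lemma~\ref{lem:split}, we get
$$\sum_j\lambda_j\,|\av_{R_j\cap Q}f_j-\av_Qf_j|
\le2\sqrt{\Delta_1(Q)+\zeta}+2\sqrt{\Delta_2(Q)+\zeta}.$$
Multiply by $\omega_Q$ and sum over $Q$. Since
$\omega_Q\lambda_j=\pi_j|R_j\cap Q|/|R_j|$, the triangle inequality shows
that the left side is then at least the sum in the statement. By
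concavity, the right side is at most $4\sqrt{2\zeta}=\theta^2$.
\end{proof}

The next lemma is the progress argument described in
Section~\ref{sec:svd}. The algorithm does not need to recognize the round
that the lemma provides.

\begin{lemma}
\label{lem:phase}
Let $F$ and $G$ be as in Theorem~$\ref{thm:step}$, and suppose that a phase
starts from the tiling $\Pi_0$. Put $d=\|F-G\|$ and $e=\|F-F_{\Pi_0}\|$.
Then some round of the phase starts from a tiling $\Pi$ for which
$$\ip{F-F_\Pi}{G}\le41\theta(e^2+d^2)+\delta/8.$$
\end{lemma}

\begin{proof}
Let $\cT$ be the $k$-tiling on which $G$ is constant, and put
$U=G-G_{\Pi_0}$. Then $\|U\|_\infty\le2k$ and
$\|U\|\le\|G-F_{\Pi_0}\|\le d+e$. For $a\in\cA$, let $U_a$ agree with $U$
where $a/2<|U(x,y)|\le a$ and vanish elsewhere. The largest scale is at
least $2k$ and the smallest is at most $\delta/8$, so
$$\Bigl\|U-\sum_aU_a\Bigr\|_\infty\le\delta/16,\qquad
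\sum_a\|U_a\|^2\le\|U\|^2.$$

For a round that refines $\Pi$ to $\Pi'$, define
$$g_a=U_a-(U_a)_\Pi,\qquad g_a'=(g_a)_{\Pi'}=(U_a)_{\Pi'}-(U_a)_\Pi.$$
The projections are nested, so for fixed $a$ the sum of $\|g_a'\|^2$ over
the rounds of the phase is at most $\|U_a\|^2$. There are at least
$\#\cA/\theta^2$ rounds. In one of them, therefore,
$\sum_a\|g_a'\|^2\le\theta^2\|U\|^2/\#\cA$, and by the Cauchy--Schwarz
inequality
\begin{equation}
\sum_a\|g_a'\|\le\theta\|U\|.
\label{eq:quiet}
\end{equation}
Fix this round. Inside each tile of $\Pi$, every $g_a$ is constant on the
tiles of $\cT$. Moreover,
\begin{equation}
\|g_a\|_\infty\le2a,\quad\|g_a-g_a'\|_\infty\le2a,\quad
\|g_a\|_1\le2\|U_a\|_1\le4\|U_a\|^2/a.
\label{eq:ga}
\end{equation}

The residual $Z=F-F_\Pi$ has $\|Z\|\le e\le1$, and it is orthogonal to
every matrix that is constant on the tiles of $\Pi$. Thus
$$\ip ZG=\ip ZU\le\delta/16+\sum_a\ip Z{g_a}.$$
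By \eqref{eq:decomp},
$$\ip Z{g_a}=\ip{Z_a}{g_a}+\ip{D_a}{g_a-g_a'}+\ip{E_a}{g_a-g_a'}
+\ip{Z-Z_a}{g_a'}.$$
We sum each of the four terms over $a$.

For the first term, cut each tile $C$ of $\Pi$ along $\cT$. On a piece of
weight at least $\alpha|C|$, the mean of $Z_a$ is at most $4\theta a$ in
absolute value, by Lemma~\ref{lem:down}. The other pieces have total
weight at most $k\alpha$. Using \eqref{eq:ga},
$\sum_aa^2\le\frac43(4k)^2$ and the definition of $\alpha$, we obtain
$$\sum_a\ip{Z_a}{g_a}
\le\sum_a\left(4\theta a\|g_a\|_1+\frac{2k\alpha a^2}{\theta}\right)
\le16\theta\|U\|^2+\delta/16.$$

For the second term, put $f_j=(4a_j)^{-1}\sum_{a\le a_j}g_a$, so that
$\|f_j\|_\infty\le1$. Exchange the order of summation, apply
Lemma~\ref{lem:reg} in each tile of $\Pi$, and then use \eqref{eq:energy}:
\begin{eqnarray*}
\sum_a\ip{D_a}{g_a-g_a'}
&=&4\theta\sum_j\sigma_ja_j^2|R_j|\,\av_{R_j}(f_j-(f_j)_{\Pi'})\\
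&\le&4\theta^3\sum_ja_j^2|R_j|\;\le\;4\theta e^2.
\end{eqnarray*}

The third term sums to at most $\sum_a2a\|E_a\|_1\le2\theta e^2$, by
\eqref{eq:ga} and \eqref{eq:energy}. The fourth sums to at most
$2e\theta\|U\|\le\theta(e^2+\|U\|^2)$, by \eqref{eq:quiet} and
$\|Z-Z_a\|\le2e$.

Altogether $\ip ZG\le17\theta\|U\|^2+7\theta e^2+\delta/8$. The lemma
follows from $\|U\|^2\le2d^2+2e^2$.
\end{proof}

We are ready to prove the three statements at the start of the section.

\begin{proof}[Proof of Theorem~$\ref{thm:step}$]
Since $F-F_\Pi$ is orthogonal to $F_\Pi$, every tiling $\Pi$ satisfies
$$d^2=\|F-G\|^2=\|F-F_\Pi\|^2-2\ip{F-F_\Pi}G+\|F_\Pi-G\|^2.$$
Apply this to the tiling given by Lemma~\ref{lem:phase}. Later
refinements cannot increase the error. So a phase that begins with error
$e$ ends with an error $e'$ satisfying
$$e'^2\le d^2+\rho(e^2+d^2)+\delta/4,\qquad
\rho=82\theta\le\eps/4\le1/8.$$
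The initial error is at most one. After $r=\lceil\log_2(2/\delta)\rceil$
phases, the squared error is at most
$$\frac{(1+\rho)d^2+\delta/4}{1-\rho}+\rho^r\le(1+\eps)d^2+\delta.$$

There are $O(L^2/\eps^2)$ rounds, and each adds $O(L^3/\eps^8)$ to the
depth. The total number of calls to {\tt FindRectangle} and to the
procedure of Lemma~\ref{lem:split} is therefore $2^{O(L^5/\eps^{10})}$.
Each call takes $2^{O(L^2/\eps^4)}(mn)^{O(1)}$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thm:main}$]
The case $A=0$ is trivial. Deleting the zero rows and columns of $A$
cannot increase $\|A-A^*\|_F$. They can be restored afterwards as zero
rows and columns of $B$, each placed in the same tiles as some existing
row or column. So we may use the normalization \eqref{eq:scale}. The zero
matrix is an admissible $A^*$, so we may also assume $\|A-A^*\|_F\le1$,
and hence $\|A^*\|_F\le2$.

Put $G_0(x,y)=A^*(x,y)/\sqrt{\mu(x)\nu(y)}$. On each tile $S\times T$ of
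the given $k$-tiling, the SVD of $A^*(S,T)$ yields
$$G_0(x,y)=\sum_{i=1}^wu_i(x)v_i(y),\qquad
\sum_{x\in S}\mu(x)u_i(x)^2\le2,\quad\sum_{y\in T}\nu(y)v_i(y)^2\le2.$$
Let $\Lambda=\sqrt{32kw/\delta}$. The rows on which some $u_i$ of some
tile exceeds $\Lambda$ in absolute value have total weight at most
$2kw/\Lambda^2=\delta/16$, and similarly for columns. Set all the $u_i$
and $v_i$ to zero on these rows and columns, and call the result $G_1$.
By \eqref{eq:scale}, row $x$ contributes exactly $\mu(x)$ to $\|F\|^2$ and
column $y$ contributes $\nu(y)$. Hence
$$\|F-G_1\|^2\le\|F-G_0\|^2+\delta/8=\|A-A^*\|_F^2+\delta/8.$$

Next round each $u_i(x)$ and $v_i(y)$ toward zero to a multiple of
$\tau=\delta/(48w\Lambda)$, and call the result $G$. Each entry changes by
at most $2w\Lambda\tau=\delta/24$. Since $\|F-G_1\|^2\le17/16$, it follows
that
$$\|F-G\|^2\le\|A-A^*\|_F^2+\delta/4.$$
Divide the rows and columns of each tile according to their rounded
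values. This shows that $G$ is constant on the tiles of a $k'$-tiling,
where
$$k'=k\lceil2\Lambda/\tau+1\rceil^{2w}=(kw/\delta)^{O(w)}.$$
Also $\|G\|_\infty\le w\Lambda^2\le k'$.

The algorithm runs ${\tt Tile}(F,k',\eps,\delta/2)$ and returns
\eqref{eq:output}. Theorem~\ref{thm:step} gives \eqref{eq:main}, because
$(1+\eps)\delta/4+\delta/2\le\delta$. With
$c=\eps^{-10}w^5\log_2^5(kw/(\eps\delta))$, there are $2^{O(c)}$ tiles and
$2^{O(c)}(mn)^{O(1)}$ operations. This is polynomial if $2^c<m$. If
$2^c\ge m$, we instead return $B=A$, with each row as one tile.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:nmf}$]
We use the following form of a theorem of Yannakakis \cite{Yan}. For any
family of at most $r$ pairwise disjoint rectangles, $r\ge2$, there is a
tiling with $2^{O(\log^2r)}$ tiles, each of which lies inside one of the
rectangles or meets none of them.

The supports of the $k$ terms of $WH^T$ are rectangles. Their $w$-fold
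intersections number at most $k^w$ and are pairwise disjoint. Apply the
theorem to these intersections. A tile inside one of them meets only $w$
supports, so $WH^T$ has rank at most $w$ there. On every other tile the
overlap is at most $w-1$, and we repeat the construction. At overlap zero
the matrix vanishes. Thus $WH^T$ has rank at most $w$ on each tile of a
tiling with $2^{O(w^3\log^2k)}$ tiles, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Behavior of the algorithm on bitmap matrices}
\label{sec:bitmap}

When the entries of $A$ are $0$ and $1$, it is natural to ask for an
approximation of the same kind and to count its wrong entries. The
algorithm nearly minimizes this count as well.

\begin{theorem}
\label{thm:bitmap}
Given $A\in\{0,1\}^{m\times n}$, $k\ge2$ and $\eps,\delta\in(0,1/2]$, a
deterministic algorithm computes in $(mn)^{O(1)}$ operations a tiling of
depth $O(\eps^{-10}\log^5(k/(\eps\delta)))$ and a $0$--$1$ matrix $B$,
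constant on its tiles, with the following property. If a $0$--$1$ matrix
$A^*$ is constant on the tiles of a $k$-tiling and differs from $A$ in a
fraction $\eta$ of the entries, then $B$ differs from $A$ in a fraction at
most $(1+\eps)\eta+\delta$.
\end{theorem}

\begin{proof}
If $\log_2m\le L^5/\eps^{10}$, separate all the rows and then divide each
row into its zeros and its ones. This reproduces $A$ within the allowed
depth. Otherwise {\tt Tile} runs in polynomial time. Use uniform weights,
and put $F=2A-1$ and $G=2A^*-1$ entrywise. Then $\|F\|=1$,
$d^2=\|F-G\|^2=4\eta$ and $\ip FG=1-2\eta$.

Run ${\tt Tile}(F,k,\eps,\delta)$ with one additional phase. Let $\Pi'$ be
the final tiling, and let $B$ take the majority value of $A$ on each tile.
By Theorem~\ref{thm:step}, the additional phase begins with
$e^2\le2d^2+\delta$. By Lemma~\ref{lem:phase}, $\Pi'$ refines a tiling
$\Pi$ for which
$$\ip{F-F_\Pi}G\le41\theta(12\eta+\delta)+\delta/8\le2\eps\eta+\delta.$$
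Consequently
$$\|F_{\Pi'}\|_1\ge\|F_\Pi\|_1\ge\ip{F_\Pi}G\ge1-2(1+\eps)\eta-\delta.$$
The fraction of wrong entries in $B$ is $(1-\|F_{\Pi'}\|_1)/2$.
\end{proof}

In particular, suppose that some $c$-bit communication protocol has error
$\eta$ on a given table under the uniform distribution. Taking $k=2^c$, we
find in polynomial time a protocol with
${\rm poly}(c,1/\eps,\log(1/\delta))$ bits and error at most
$(1+\eps)\eta+\delta$. The wrong entries may be placed adversarially, and
the table may have full rank.

\section{On the complexity of the R1D objective for fixed $\gamma$}
\label{sec:hard}

Our algorithm never maximizes the R1D objective function, which is
$$f(M,N)=\gamma\,\sigma_1(A(M,N))^2-(\gamma-1)\|A(M,N)\|_F^2,$$
where $\sigma_1$ is the largest singular value. Biggs et al.~\cite{BGV}
proved that maximizing $f$ is NP-hard when $\gamma$ is part of the input,
and they conjectured the same for fixed $\gamma$. We prove this by a
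reduction from the problem that they used, the maximum edge biclique
problem, which is NP-hard \cite{Peeters}. We encode the graph in the
variances of blocks that all have nearly the same mean.

\begin{theorem}
For every fixed rational $\gamma>1$, it is NP-hard to maximize $f(M,N)$
for a given nonnegative rational matrix $A$.
\end{theorem}

\begin{proof}
Implied constants in this proof depend on $\gamma$. Put $\rho=1-1/\gamma$,
fix a prime $q>1/\rho$, and let
$$\psi(t)=1-\rho\,(1+(q-1)t^2),\qquad b=\min(\psi(0),-\psi(1))>0.$$
Let a bipartite graph with $d\ge2$ vertices on each side be given. By
bisection, find a rational $t\in(0,1)$ with $O(\log d)$ bits such that
$a=\psi(t)$ lies in $[b/(2d^2),b/d^2]$. Put $t_{ij}=t$ if $(i,j)$ is an
edge and $t_{ij}=1$ otherwise.

Let $s=q^h$, and index an $s\times s$ matrix $Q$ by the vectors of length
$h$ modulo $q$. Set $Q(x,y)=q-1$ if $x\cdot y=0$, and $Q(x,y)=-1$
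otherwise. Then $Q(x,y)=\sum_{z=1}^{q-1}\omega^{z\,x\cdot y}$ for a
primitive $q$th root of unity $\omega$. Each summand is a Fourier matrix
of spectral norm $\sqrt s$, so $\|Q\|_2\le q\sqrt s$. In particular, the
entries of any submatrix of $Q$ sum to $O(s^{3/2})$. Note also that
$Q(x,y)^2=(q-1)+(q-2)Q(x,y)$.

Let $A$ consist of $d\times d$ blocks, where block $(i,j)$ has the
nonnegative entries $1+t_{ij}Q(x,y)$. Then $A$ is within $dq\sqrt s$ of the
all-ones matrix in spectral norm. Suppose that $M$ contains a fraction
$u_i$ of the $i$th group of rows and $N$ contains a fraction $v_j$ of the
$j$th group of columns. The preceding facts give
\begin{eqnarray*}
\sigma_1(A(M,N))^2&=&s^2\sum_{i,j}u_iv_j+O(d^2s^{3/2}),\\
\|A(M,N)\|_F^2&=&s^2\sum_{i,j}u_iv_j(1+(q-1)t_{ij}^2)+O(d^2s^{3/2}).
\end{eqnarray*}
Hence
$$\frac{f(M,N)}{\gamma s^2}=\sum_{i,j}u_iv_j\psi(t_{ij})+O(d^2s^{-1/2}).$$

The bilinear form on the right attains its maximum over $u,v\in[0,1]^d$ at
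a pair of $0$--$1$ vectors. If that pair covers a non-edge, the value is
at most $(d^2-1)a-b<0$. So the maximum is $a$ times the largest number of
edges in a biclique. Choose $s=O(d^8)$ large enough that the error term is
below $a/3$. Rounding $\max f/(\gamma s^2a)$ to the nearest integer then
gives that number of edges.
\end{proof}

\section{Conclusions}

Greedy downdating, alternated with a step that regularizes the extracted
rectangles, approximates any matrix nearly as well as the best $k$
disjoint rank-one submatrices. The loss in squared error is a factor
$1+\eps$ and an additive $\delta\|A\|_F^2$, and for fixed $\eps$ the number
of pieces is quasi-polynomial in $k/\delta$. This holds although the
subproblem of the original R1D method is NP-hard for every fixed rational
penalty greater than one.

Three questions remain. First, we have not shown that the quasi-polynomial
growth is necessary. Can $k^{O(1)}$ disjoint pieces be achieved in
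polynomial time for fixed $\eps$ and $\delta$? Second, can the additive
term be removed? Our proof needs it in several places, beginning with the
replacement of rank-one tiles by constant ones. Third, the algorithm
enumerates its seeds and the values of $V$ in Lemma~\ref{lem:split}
exhaustively. We have done no experiments, and it would be useful to know
whether a version that samples only a few of them improves on R1D in
practice.

\begin{thebibliography}{99}

\bibitem{AFKLM} A.~Abboud, N.~Fischer, Z.~Kelley, S.~Lovett and R.~Meka.
New graph decompositions and combinatorial Boolean matrix multiplication
algorithms. In {\em STOC}, 2024.

\bibitem{AGKM} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra.
Computing a nonnegative matrix factorization---provably.
In {\em STOC}, 2012. arXiv:1111.0952.

\bibitem{AKK} S.~Arora, D.~Karger and M.~Karpinski.
Polynomial time approximation schemes for dense instances of NP-hard
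problems. {\em J. Comput. System Sci.}, 58, 1999.

\bibitem{BFS} L.~Babai, P.~Frankl and J.~Simon.
Complexity classes in communication complexity theory. In {\em FOCS}, 1986.

\bibitem{BMDG} A.~Banerjee, S.~Merugu, I.~Dhillon and J.~Ghosh.
Clustering with Bregman divergences. {\em J. Mach. Learn. Res.}, 6, 2005.

\bibitem{BEHR} M.~Bedaywi, S.~Emmons, N.~Haghtalab and S.~Russell.
Computationally efficient collaborative communication via
regularity-based coarsening. arXiv:2608.05327, 2026.

\bibitem{BGV} M.~Biggs, A.~Ghodsi and S.~Vavasis.
Nonnegative matrix factorization via rank-one downdate.
arXiv:0805.0120, 2008.

\bibitem{CH} M.~Charikar and L.~Hu.
Approximation algorithms for orthogonal non-negative matrix factorization.
arXiv:2103.01398, 2021.

\bibitem{DV} X.~V.~Doan and S.~Vavasis.
Finding approximately rank-one submatrices with the nuclear norm and
$\ell_1$-norm. arXiv:1011.1839, 2010.

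\bibitem{FK} A.~Frieze and R.~Kannan.
Quick approximation to matrices and applications.
{\em Combinatorica}, 19, 1999.

\bibitem{FKV} A.~Frieze, R.~Kannan and S.~Vempala.
Fast Monte-Carlo algorithms for finding low-rank approximations.
{\em J. ACM}, 51, 2004.

\bibitem{GHM} S.~Gaspers, T.~Z.~He and S.~Mackenzie.
NP-hardness and additive inapproximability of deterministic communication
complexity. arXiv:2508.05597.

\bibitem{Hartigan} J.~A.~Hartigan.
Direct clustering of a data matrix. {\em J. Amer. Statist. Assoc.}, 67, 1972.

\bibitem{HIL} S.~Hirahara, R.~Ilango and B.~Loff.
Communication complexity is NP-hard. arXiv:2507.10426, 2025.

\bibitem{KNSW} M.~Karchmer, I.~Newman, M.~Saks and A.~Wigderson.
Non-deterministic communication complexity with few witnesses.
{\em J. Comput. System Sci.}, 49, 1994.

\bibitem{LS} D.~Lee and H.~S.~Seung.
Learning the parts of objects by non-negative matrix factorization.
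{\em Nature}, 401, 1999.

\bibitem{LMM} R.~Lipton, E.~Markakis and A.~Mehta.
Playing large games using simple strategies.
In {\em ACM Conference on Electronic Commerce}, 2003.

\bibitem{Moitra} A.~Moitra.
An almost optimal algorithm for computing nonnegative rank.
{\em SIAM J. Comput.}, 45, 2016.

\bibitem{Peeters} R.~Peeters.
The maximum edge biclique problem is NP-complete.
{\em Discrete Appl. Math.}, 131, 2003.

\bibitem{RT} P.~Raghavendra and N.~Tan.
Approximating CSPs with global cardinality constraints using SDP
hierarchies. In {\em SODA}, 2012.

\bibitem{Vav} S.~Vavasis.
On the complexity of nonnegative matrix factorization.
{\em SIAM J. Optim.}, 20, 2009.

\bibitem{VVWZ} A.~Velingker, M.~V\"otsch, D.~Woodruff and S.~Zhou.
Fast $(1+\varepsilon)$-approximation algorithms for binary matrix
factorization. arXiv:2306.01869, 2023.

\bibitem{Yan} M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
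{\em J. Comput. System Sci.}, 43, 1991.

\end{thebibliography}
\end{document}
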